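# A short proof of geometric ergodicity for two quantile regression samplers with a flat prior and fixed scale

Claude

*Autonomous unpublished manuscript*

In their discussion of Yang, Wang and He (2016), Hobert and Khare (2015) (hereafter H&K) proved that two MCMC algorithms for Bayesian quantile regression are geometrically ergodic at every quantile. This note gives a shorter proof under the same assumptions. Let $y\in\mathbb R^n$ be the vector of responses, and let $X$ be an $n\times p$ matrix of full column rank with rows $x_i^T$. The quantile $\tau\in(0,1)$ and the scale $\sigma>0$ are fixed, and the prior on $\beta$ is flat. With $r=r(\beta)=y-X\beta$ and $\rho_\tau(u)=u[\tau-I(u<0)]$, the posterior density is

$$\pi(\beta)\propto\exp\Big\{-\frac1\sigma\sum_{i=1}^n\rho_\tau(r_i)\Big\}.$$

It is proper because $\rho_\tau(u)\ge\tau_0|u|$, where $\tau_0=\min(\tau,1-\tau)$.

The two algorithms are a data augmentation (DA) algorithm, adapted from Kozumi and Kobayashi (2011), and a sandwich algorithm, which H&K extended from the median case treated by Khare and Hobert (2011) (hereafter K&H). We replace H&K's drift analysis with a bound on one integral, obtained from the moment generating function of a normal distribution. The same bound shows that both Markov operators are trace class, which H&K left open for $\tau\neq1/2$. We first recall the algorithms.

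Put $\theta_1=\frac{1-2\tau}{\tau(1-\tau)}$ and $\theta_2^2=\frac{2}{\tau(1-\tau)}$. For $z\in\mathbb R_+^n=(0,\infty)^n$, let $D$ be diagonal with entries $(\sigma\theta_2^2z_i)^{-1}$, and set

$$\Sigma(z)=(X^TDX)^{-1},\qquad \mu(z)=\Sigma(z)X^TD(y-\theta_1z),\qquad H=X\Sigma(z)X^T,\qquad M=D-DHD.$$

Write $\mathrm{GIG}(q,\alpha,\gamma)$ for the distribution on $\mathbb R_+$ with density proportional to $v^{q-1}\exp\{-(\alpha v+\gamma/v)/2\}$. From the current state $\beta$, the DA chain moves as follows.

---

Iteration $m+1$ of the DA algorithm:

1. Draw independent $z_i\sim\mathrm{GIG}\Big(\frac12,\ \frac{\theta_1^2+2\theta_2^2}{\sigma\theta_2^2},\ \frac{r_i^2}{\sigma\theta_2^2}\Big)$, $i=1,\dots,n$.
2. Draw $\beta_{m+1}\sim\mathrm N_p(\mu(z),\Sigma(z))$.

---

These steps sample the conditionals $\pi(z|\beta)$ and $\pi(\beta|z)$ of the joint density

$$\pi(\beta,z)\propto\prod_{i=1}^n z_i^{-1/2}\exp\Big\{-\frac{(r_i-\theta_1z_i)^2}{2\sigma\theta_2^2z_i}-\frac{z_i}{\sigma}\Big\},$$

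whose $\beta$-marginal is the posterior. The sandwich algorithm rescales $z$ between the two draws.

---

Iteration $m+1$ of the sandwich algorithm:

1. Draw $z$ as in step 1 of the DA algorithm.
2. Draw $g\sim\mathrm{GIG}\Big(\frac{n+p}2,\ \frac2\sigma\sum_i z_i+\theta_1^2z^TMz,\ y^TMy\Big)$.
3. Draw $\beta^*_{m+1}\sim\mathrm N_p(\mu(gz),\Sigma(gz))$.

---

To interpret the extra step, integrate out $\beta$:

$$\pi(z)\propto|X^TDX|^{-1/2}\Big(\prod_i z_i^{-1/2}\Big)\exp\Big\{-\frac12(y-\theta_1z)^TM(y-\theta_1z)-\frac1\sigma\sum_i z_i\Big\}.$$

Replacing $z$ by $gz$ divides $D$ and $M$ by $g$, so the density in step 2 is proportional to $g^{n-1}\pi(gz)$. In polar coordinates, this says that step 2 redraws $z$ from its conditional distribution given the direction $z/\sum_i z_i$. This is the group action construction of Liu and Wu (1999) and Hobert and Marchev (2008).

The Markov operators $K$ and $K^*$ of the DA and sandwich chains act on the space $L_0^2(\pi(\beta))$ of square integrable functions with mean zero. Define $T:L_0^2(\pi(\beta))\to L_0^2(\pi(z))$ by $(Tf)(z)=E[f(\beta)|z]$. Its adjoint is $(T^\dagger h)(\beta)=E[h(z)|\beta]$. Let $R$ be conditional expectation given the direction of $z$, which is an orthogonal projection on $L_0^2(\pi(z))$. Reading off the steps of the algorithms gives

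$$K=T^\dagger T,\qquad K^*=T^\dagger RT. \tag{1}$$

In particular, both chains are reversible. Like H&K, we use the standard fact that a reversible chain whose operator on $L_0^2$ has norm less than one is geometrically ergodic (Roberts and Rosenthal, 1997), and we compare rates of convergence through these norms.

H&K show that $\|K\|<1$ by establishing a drift condition for the latent chain on $\mathbb R^n_+$ and transferring the conclusion to the $\beta$-chain. Their argument needs a Bessel function inequality, a negative moment bound for normal variables, a case analysis of the observations, and a least squares bound quoted from K&H. Of these we need only the last, and we prove it below. Our starting point is the integral

$$J=\int\!\!\int\pi(\beta|z)\,\pi(z|\beta)\,d\beta\,dz ,$$

whose finiteness is a classical sufficient condition for geometric convergence (Schervish and Carlin, 1992; Liu, Wong and Kong, 1995). The closest earlier work is Appendix B of K&H, which shows that $J<\infty$ when $\tau=1/2$. Awadelkarim et al. (2026) study the analogous integral for a different sampler, in latent models with GIG mixing and Gaussian observation noise.

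We borrow the expansion over sign vectors in (6) from K&H, and inequality (5) is essentially H&K's (8)–(9). The boundedness statement (4) is classical (Stewart, 1989; Todd, 1990), and we claim no novelty for its proof by sign patterns. The new step is (3), which bounds $\pi(z|\beta)$ by a small exponential tilt in $\|r\|_1$. The following is H&K's Proposition 1.

**Proposition 1.** *Suppose that $X$ has full column rank, and fix $\sigma>0$ and $\tau\in(0,1)$. Then $\|K^*\|\le\|K\|<1$. Consequently, both chains are geometrically ergodic, and the sandwich chain converges at least as fast as the DA chain.*

*Proof.* We show that $J<\infty$ and then deduce the two inequalities. Rescale the latent data to $w=\sigma\theta_2^2z$, which does not change $J$, and put

$$S=\sum_i w_i,\qquad a=\frac1{2\sigma},\qquad b=\frac{1-2\tau}{2\sigma},\qquad t=\frac{a-|b|}2=a\tau_0>0 .$$

Then $D=\mathrm{diag}(1/w_i)$ and $\theta_1z=bw$. Since $\theta_1^2+2\theta_2^2=\theta_2^4/4$, the variables $w_i$ are independent $\mathrm{GIG}(\frac12,a^2,r_i^2)$ given $\beta$. That is, with the constant $c=a/\sqrt{2\pi}$,

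$$\pi(w|\beta)=\prod_i c\,w_i^{-1/2}\exp\Big\{-\frac{(aw_i-|r_i|)^2}{2w_i}\Big\}. \tag{2}$$

Expanding $(v-tw_i)^2\ge0$ gives $v^2/(2w_i)\ge tv-t^2w_i/2$. Taking $v=aw_i-|r_i|$ in (2), we obtain

$$\pi(w|\beta)\le c^n\Big(\prod_i w_i^{-1/2}\Big)\exp\Big\{t\|r\|_1-\Big(ta-\frac{t^2}2\Big)S\Big\}. \tag{3}$$

It remains to average $\exp\{t\|r\|_1\}$ over $\pi(\beta|w)$. Given $w$, the vector $r$ is normal with mean $\hat r+bH\mathbf 1$ and covariance matrix $H$. Here $\mathbf 1$ is the vector of ones, and $\hat r=\hat r(w)=y-HDy$ is the weighted least squares residual. We claim that

$$C:=\sup_w\|\hat r(w)\|_1<\infty. \tag{4}$$

Fix a sign pattern in $\{-,0,+\}^n$ that is taken by $\hat r$, and let $u$ be the value of $D\hat r$ at one point where it is taken. Then $u$ has this sign pattern, and $X^Tu=0$ by the normal equations. Since $y-\hat r(w)$ lies in the column space of $X$, every $w$ giving the same pattern satisfies

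$$\sum_i|u_i|\,|\hat r_i(w)|=u^T\hat r(w)=u^Ty .$$

For such $w$, we therefore have $|\hat r_i(w)|\le u^Ty/|u_i|$ if $u_i\ne0$, and $\hat r_i(w)=0$ otherwise. There are finitely many patterns, so (4) holds.

Next, $D^{1/2}HD^{1/2}$ is an orthogonal projection, so for $s,s'\in\{-1,1\}^n$,

$$|s^THs'|\le\|D^{-1/2}s\|_2\,\|D^{-1/2}s'\|_2=S. \tag{5}$$

By (4) and (5), given $w$, each $s^Tr$ is normal with mean at most $C+|b|S$ and variance at most $S$. Because $\|r\|_1=\max_s s^Tr$, it follows that

$$E\big[e^{t\|r\|_1}\,\big|\,w\big]\le\sum_{s\in\{-1,1\}^n}E\big[e^{ts^Tr}\,\big|\,w\big]\le2^n\exp\Big\{tC+\Big(t|b|+\frac{t^2}2\Big)S\Big\}. \tag{6}$$

When (3) and (6) are combined, the coefficient of $S$ in the exponent is $-t(a-|b|)+t^2=-t^2$. Hence

$$J\le(2c)^ne^{tC}\Big(\int_0^\infty v^{-1/2}e^{-t^2v}\,dv\Big)^n=\Big(\frac{\sqrt2}{\tau_0}\Big)^ne^{tC}<\infty. \tag{7}$$

Finally, $T$ is an integral operator with kernel $\pi(\beta,z)/[\pi(\beta)\pi(z)]$, and $J$ is the integral of the square of this kernel against $\pi(\beta)\pi(z)$. So $T$ is Hilbert–Schmidt, hence compact, and it attains its norm at some $f$ with mean zero and variance one. This $f$ is not almost everywhere constant, and $\pi(\beta|z)$ is everywhere positive, so

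$$1-\|T\|^2=\mathrm{Var}\,f-\mathrm{Var}\,E[f|z]=E\,\mathrm{Var}(f|z)>0 .$$

Since $R$ is an orthogonal projection, (1) gives $\|K^*\|\le\|T\|^2=\|K\|<1$. $\square$

We close with two supplements. The first answers H&K's question by extending K&H's spectral results to every quantile. Once (7) is known, the argument follows K&H's Theorems 1 and 2.

**Proposition 2.** *Under the assumptions of Proposition 1, $K$ and $K^*$ are trace class, and with $C$ as in (4),*

$$\mathrm{tr}\,K^*<\mathrm{tr}\,K\le\Big(\frac{\sqrt2}{\tau_0}\Big)^n\exp\Big\{\frac{\tau_0C}{2\sigma}\Big\}-1 .$$

*For every $i$, the $i$th largest eigenvalue of $K^*$ is at most that of $K$, and the inequality is strict for at least one $i$.*

*Proof.* The trace of $K$ is the squared Hilbert–Schmidt norm of $T$. This equals $J-1$, because the constant functions account for the remaining $1$. The upper bound is therefore (7). By (1), both $K^*$ and $K-K^*=T^\dagger(I-R)T$ are positive. Thus $K^*$ is trace class, and the min–max principle orders the eigenvalues.

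If the traces were equal, then $RT=T$. For every bounded $f$, the function $E[f(\beta)|z]$ would then agree almost everywhere with a function of the direction of $z$. Taking $f$ to be the cosine and the sine of the first coordinate of $\beta$, the same would hold for the modulus $\exp\{-\Sigma_{11}(z)/2\}$ of its conditional characteristic function at $1$. This contradicts $\Sigma(gz)=g\Sigma(z)$. $\square$

The second supplement concerns starting values. The general criterion of Roberts and Rosenthal gives geometric convergence in total variation from almost every starting point. Here no point is exceptional. Fix $\beta$, and let $\varphi(w)=\pi(w|\beta)/\pi(w)=\pi(\beta|w)/\pi(\beta)$. Bounding the normal density by its maximum shows that $\varphi(w)$ is at most a constant times $(\min_i w_i)^{-p/2}$. By (2), $E[w_i^{-1/4}|\beta]<\infty$, so

$$\int\varphi(w)^{1+1/(2p)}\,\pi(w)\,dw=E\big[\varphi^{1/(2p)}\,\big|\,\beta\big]<\infty .$$

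For a Borel set $A$, put $f=I_A-\pi(A)$ and $\psi=TK^{m-1}f$, regarded as a function of $w$. Then $|\psi|\le1$ and $\|\psi\|_2\le\|K\|^{m-1}$. Hölder's inequality gives

$$|K^mf(\beta)|=\Big|\int\psi(w)\varphi(w)\pi(w)\,dw\Big|\le C_\beta\|\psi\|_{2p+1}\le C_\beta\|K\|^{2(m-1)/(2p+1)},$$

where $C_\beta<\infty$ does not depend on $A$ or $m$. The same bound holds for the sandwich chain, with $\psi=RT(K^*)^{m-1}f$.
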